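\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\EK}[1]{\mathsf{E}_k\!\left[#1\right]}
\def\sF{\mathcal{F}}
\def\sE{\mathcal{E}}
\def\Real{\mathbb{R}}

\title{\bf A distributed adaptive steplength scheme with optimal sample overhead\\ for strongly monotone stochastic Nash games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed stochastic approximation (SA) for a constrained stochastic Nash game whose gradient map is $\eta$-strongly monotone and $L$-Lipschitz. Let $\nu^2$ bound the variance of the sampled gradients and $D$ the initial distance to the equilibrium. Estimation alone then requires $S=(\nu^2/\eta^2)(1/\epsilon-1/D^2)$ samples for a mean-squared error of $\epsilon$. Existing guarantees exceed $S$ either by a constant factor or by a term quadratic in $\kappa=L/\eta$. We propose a scheme in which each player predicts its next gradient by a moving average and updates its steplength recursively. The iterates converge almost surely and reach the error $\epsilon$ within $S+48\kappa\ln(D^2/\epsilon)+17\kappa$ samples. We also prove that every method, centralized or not, needs $S+\frac{\kappa-1}{2}\ln(D^2/\epsilon)$ samples under the same assumptions. Thus the costs of estimation and of computation add, and the scheme attains the first exactly and the second up to an absolute constant. The players may also scale their steplengths individually within any prescribed range, at an explicit cost in the error bound.
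\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns noncooperative games with $N$ players in which player $i$, given the decisions $x_{-i}$ of its rivals, faces the convex problem
\begin{equation}\label{eq:game}
\min_{x_i\in X_i}\ \EXP{f_i(x_i,x_{-i},\xi_i)}.
\end{equation}
Here $X_i\subseteq\Real^{n_i}$ is closed and convex, $\xi_i$ is random, and the player observes only samples of its own gradient. SA methods go back to Robbins and Monro~\cite{RM}. Jiang and Xu~\cite{JX} applied them to variational inequalities (VIs), and Koshal et al.~\cite{KNS} studied versions with player-specific steplengths. We ask how small the error of such a scheme can be after a given number of samples. Throughout, $\eta$ and $L$ are the strong monotonicity and Lipschitz constants of the gradient map, $\kappa=L/\eta$, $\nu^2$ bounds the variance of a sample, and $D$ bounds the initial distance to the equilibrium.

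Our starting point is the result of Yousefian, Nedi\'c and Shanbhag~\cite[Proposition~3]{YNS}; see also~\cite{YNS12,YNScart}. They gave recursive steplength rules in which each player picks a multiplier from $[1,1+\beta]$, where $\beta<1/\kappa$. For a strategy set of diameter $D<\sqrt2\,\nu/L$, they proved almost-sure convergence and showed that the rules minimize a certain upper bound on the mean-squared error. After $k$ iterations, that bound is asymptotic to
\begin{equation}\label{eq:old}
\frac{4(1+\beta)^2\nu^2}{(\eta-\beta L)^2\,k}.
\end{equation}
Rates of order $1/k$ were later established for stochastic extragradient schemes by Kannan and Shanbhag~\cite{KS} and for their single-call variants by Hsieh et al.~\cite{HIMM}. Kotsalis, Lan and Li~\cite{KLL} showed that stochastic operator extrapolation reaches the error $\epsilon$ with $O(\kappa\ln(D^2/\epsilon)+\nu^2/(\eta^2\epsilon))$ samples. This is optimal up to a constant factor and is, to our knowledge, the best dimension-free guarantee available (cf.~\cite{JLZ}). Sharper statistical guarantees are known for unconstrained smooth minimization under further regularity conditions~\cite{MB,ROOT,JP}. Recently, Grimmer and Shen~\cite{GS} and Condat and Richt\'arik~\cite{CR} found exactly optimal steplengths for stochastic gradient descent in convex minimization, the comparison being among schedules of a fixed algorithm.

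To compare guarantees more finely, we separate the sample count into the cost of estimation,
\[
S(\epsilon)=\frac{\nu^2}{\eta^2}\Big(\frac1\epsilon-\frac1{D^2}\Big),
\]
and the remainder, which we call the \emph{overhead}. The bounds of~\cite{YNS} and~\cite{KLL} allow an overhead proportional to $S(\epsilon)$ itself. The iteration of~\cite{YNS} can be retuned to avoid this, but its overhead is then of order $\kappa^2\ln(D^2/\epsilon)$ (see Section~\ref{sec:adaptive}). In the other direction, the standard lower bounds treat noise~\cite{ABRW} and conditioning~\cite{ZHZ} separately. They give the larger of the two costs, and so say nothing about the overhead once $S(\epsilon)$ dominates.

Our main contribution is to determine the overhead. Let $K(\epsilon)$ be the least number of samples with which some method guarantees the error $\epsilon$ in every dimension. We prove that, for all values of the parameters and all $\epsilon\in(0,D^2)$,
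\begin{equation}\label{eq:main}
\frac{\kappa-1}{2}\ln\frac{D^2}{\epsilon}\ \le\ K(\epsilon)-S(\epsilon)\ \le\ 48\kappa\ln\frac{D^2}{\epsilon}+17\kappa .
\end{equation}
The two sides agree up to an absolute constant when $\kappa\ge2$ and $\epsilon\le D^2/2$, and neither depends on the noise level. The upper bound comes from a distributed scheme that uses one sample per iteration, follows a recursive steplength rule, and converges almost surely. It requires neither bounded sets nor a relation between $D$ and $\nu$, and it allows the variance to grow with the distance to the equilibrium. If the players pick multipliers from $[1,1+\beta]$, now for any $\beta\ge0$, then \eqref{eq:old} is replaced by $(1+\beta)^2\nu^2/(\eta^2k)$. The lower bound is over all martingale-difference errors, which is the class covered by the analysis in~\cite{YNS} and by ours. For i.i.d.\ samples we prove it with $S(\epsilon)$ multiplied by $(\kappa-1)/(\kappa+1)$.

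Several ingredients are borrowed. Deriving steplengths from an error recursion is the approach of~\cite{YNS12,YNS}. The prediction step is due to Popov~\cite{Popov}, and general predictors, including averages of past gradients, appear in Rakhlin and Sridharan~\cite{RS}. Absorbing player-specific multipliers into weights goes back to Rosen~\cite{Rosen}. The lower bound uses bilinear chains as in~\cite{ZHZ}, random hidden directions as in~\cite{WS}, and the randomly revealed links of Arjevani et al.~\cite{ACDFSW}. Two ingredients are new. The first is a tracking estimate for the averaged predictor under arbitrary convex constraints (Lemma~\ref{lem:track}), which keeps the leading coefficient of the variance equal to one. The second is a population of constrained chains with a shared variance budget, on which the two costs add without loss.

Section~\ref{sec:form} describes the problem and the scheme, and Section~\ref{sec:scheme} derives a one-step error bound. Section~\ref{sec:adaptive} turns this bound into steplength rules and proves their convergence. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:conc} concludes.

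\textbf{Notation:} Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $\Pi_X$ is the Euclidean projection onto $X$. We write $\EXP{\cdot}$ for expectation and $\EK{\cdot}$ for expectation given the history $\sF_k$, and we shorten ``almost surely'' to \textit{a.s.} The $k$-fold composition of a map $\Phi$ is $\Phi^k$.

\section{Problem formulation}\label{sec:form}

Let $X=\prod_{i=1}^NX_i$, and let $F$ be the map with blocks $F_i(x)=\nabla_{x_i}\EXP{f_i(x,\xi_i)}$. A point $x^*\in X$ is an equilibrium of~\eqref{eq:game} exactly when it solves VI$(X,F)$, that is,
\begin{equation}\label{eq:VI}
(x-x^*)^TF(x^*)\ge0\qquad\hbox{for all }x\in X.
\end{equation}
Let $\{\sF_k\}$ be a filtration. At iteration $k\ge0$, the players play an $\sF_k$-measurable profile $y_k\in X$. Player $i$ then observes the block $g_{k,i}$ of the $\sF_{k+1}$-measurable sample
\[
g_k=F(y_k)+w_k .
\]
We say that the sampling is \emph{i.i.d.} if $g_k=\hat F(y_k,\xi_k)$ for a fixed function $\hat F$ and identically distributed variables $\xi_k$, with $\xi_k$ independent of $\sF_k$.

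In the proposed scheme, player $i$ stores an estimate $x_{k,i}$ and a predictor $h_{k,i}$. Starting from an $\sF_0$-measurable $x_0\in X$ and $h_0=0$, it computes
\begin{equation}\label{eq:alg}
\begin{aligned}
y_{k,i}&=\begin{cases}x_{k,i},&k<m,\\ \Pi_{X_i}(x_{k,i}-\gamma_{k,i}h_{k,i}),&k\ge m,\end{cases}\\
x_{k+1,i}&=\Pi_{X_i}(x_{k,i}-\gamma_{k,i}g_{k,i}),\\
h_{k+1,i}&=(1-\alpha_k)h_{k,i}+\alpha_kg_{k,i}.
\end{aligned}
\end{equation}
The steplengths $\gamma_{k,i}>0$, the weights $\alpha_k\in(0,1]$ and the integer $m\ge1$ are deterministic. A player uses only its own set and its own samples. The first $m$ iterations coincide with the iteration of~\cite{YNS}, which we call \emph{plain SA}; they also serve to initialize the predictor.

\section{A distributed SA scheme}\label{sec:scheme}

We now bound the error made in one iteration of~\eqref{eq:alg}. The conditions on the game and on the samples are as follows.

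\begin{assumption}\label{as:game}
(a) Each $X_i$ is nonempty, closed and convex. (b) Over $X$, the map $F$ is strongly monotone with constant $\eta>0$ and Lipschitz with constant $L>\eta$. (c) The solution $x^*$ of VI$(X,F)$ satisfies $\EXP{\|x_0-x^*\|^2}\le D^2$ for a constant $D>0$.
\end{assumption}

\begin{assumption}\label{as:noise}
There are constants $\nu>0$ and $\sigma\ge0$ such that, a.s.\ for all $k\ge0$,
\[
\EK{w_k}=0,\qquad \EK{\|w_k\|^2}\le\nu_k^2\triangleq\nu^2+\sigma^2\|y_k-x^*\|^2 .
\]
\end{assumption}

\textbf{Remark:} Parts (a) and (b) of Assumption~\ref{as:game} imply that $x^*$ exists and is unique~\cite[Theorem~2.3.3]{FP}. The setting of~\cite{YNS} is the case where $\sigma=0$ and $D$ is the diameter of $X$. By induction, all vectors in~\eqref{eq:alg} have finite second moments.

We first treat a common steplength. Player-specific steplengths are reduced to this case in Proposition~\ref{prop:main}.

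\begin{assumption}\label{as:step}
We have $\gamma_{k,i}=\delta_k$ for all $i$, where $\{\delta_k\}$ is positive and nonincreasing, $48L\delta_0\le1$ and $\sigma^2\delta_0\le\eta$. The weights are $\alpha_k=1/(k+1)$ for $k<m$ and $\alpha_k=12L\delta_k$ for $k\ge m$.
\end{assumption}

For $k\ge m$, define the scaled prediction step and the prediction error by
\[
u_k\triangleq(x_k-y_k)/\delta_k,\qquad d_k\triangleq h_k-F(y_k).
\]
The next estimate is standard for methods with a prediction step (cf.~\cite{RS,HIMM}).

\begin{lemma}\label{lem:three}
Let Assumptions~\ref{as:game}--\ref{as:step} hold. For $k\ge m$ and every square-integrable $\sF_k$-measurable $z\in X$,
\[
\EK{\|x_{k+1}-z\|^2}\le\|x_k-z\|^2-2\delta_k(y_k-z)^TF(y_k)+\delta_k^2\left(\|d_k\|^2-\|u_k\|^2+\nu_k^2\right).
\]
\end{lemma}

\begin{proof}
The optimality conditions of the two projections give
\begin{align*}
\|x_{k+1}-z\|^2&\le\|x_k-z\|^2-\|x_{k+1}-x_k\|^2-2\delta_k(x_{k+1}-z)^Tg_k,\\
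\|y_k-x_{k+1}\|^2&\le\|x_k-x_{k+1}\|^2-\|y_k-x_k\|^2-2\delta_k(y_k-x_{k+1})^Th_k .
\end{align*}
We add these and use $2\delta_k(y_k-x_{k+1})^T(g_k-h_k)-\|y_k-x_{k+1}\|^2\le\delta_k^2\|g_k-h_k\|^2$ to get
\[
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\delta_k(y_k-z)^Tg_k-\delta_k^2\|u_k\|^2+\delta_k^2\|g_k-h_k\|^2 .
\]
Since $g_k-h_k=w_k-d_k$, the claim follows from Assumption~\ref{as:noise}.
\end{proof}

With Popov's predictor $h_k=g_{k-1}$, the vector $d_k$ contains $w_{k-1}$, so the variance enters Lemma~\ref{lem:three} twice. Averaging suppresses the second copy but makes the predictor lag behind the iterates. To control the lag, we apply Lemma~\ref{lem:three} with $z$ equal to each of the earlier played points.

Set $z_{m-1}=x^*$ and $\rho_{m-1}=0$. For $s\ge m$, set $z_s=y_s$ and $\rho_s=u_s-d_s$. Then
\begin{equation}\label{eq:anchor}
(x-z_s)^TF(x)\ \ge\ (x-z_s)^TF(z_s)\ \ge\ (x-z_s)^T\rho_s\qquad\hbox{for all }x\in X,\ s\ge m-1 .
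\end{equation}
The first inequality is monotonicity. For $s=m-1$, the second is~\eqref{eq:VI}. For $s\ge m$, it is the optimality condition $(x-y_s)^T(h_s-u_s)\ge0$ of the projection defining $y_s$, because $h_s-u_s=F(y_s)-\rho_s$.

For $k\ge m$, define probability weights $\pi_{k,s}$ on the indices $m-1\le s<k$ by
\[
\pi_{m,m-1}=1,\qquad \pi_{k+1,s}=(1-\alpha_k)\pi_{k,s}\ \ (s<k),\qquad \pi_{k+1,k}=\alpha_k .
\]
The following quantities measure the noise in the predictor, the distance to the earlier points, and the residuals at those points:
\[
B_k\triangleq\Big\|h_k-\sum_s\pi_{k,s}F(z_s)\Big\|^2,\qquad
P_k\triangleq L^2\sum_s\pi_{k,s}\|x_k-z_s\|^2,\qquad
Z_k\triangleq\sum_s\pi_{k,s}\|\rho_s\|^2 .
\]
Let $W_k\triangleq3B_k+15P_k+\frac14Z_k$. These quantities are $\sF_k$-measurable and appear only in the analysis.

\begin{lemma}[Tracking]\label{lem:track}
Let Assumptions~\ref{as:game}--\ref{as:step} hold. Then, a.s.\ for all $k\ge m$,
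\[
\EK{W_{k+1}}+\alpha_k\|d_k\|^2\le\Big(1-\frac{\alpha_k}{6}\Big)W_k+\frac{11}{20}\alpha_k\|u_k\|^2+\frac{19}{6}\alpha_k^2\nu_k^2 .
\]
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_k$ and $\delta=\delta_k$, so that $\alpha\le1/4$ and $L\delta=\alpha/12$. From $k$ to $k+1$, the vector inside $B_k$ is multiplied by $1-\alpha$ and then $\alpha w_k$ is added to it. Since $(1-\alpha)^2\le1-\frac74\alpha$, we have
\begin{equation}\label{eq:B}
\EK{B_{k+1}}\le\left(1-\tfrac74\alpha\right)B_k+\alpha^2\nu_k^2 .
\end{equation}
The definition of $\rho_k$ gives
\begin{equation}\label{eq:Z}
Z_{k+1}\le(1-\alpha)Z_k+2\alpha\left(\|u_k\|^2+\|d_k\|^2\right).
\end{equation}

Next consider $P_{k+1}$. For $s<k$, relation~\eqref{eq:anchor} at $x=y_k=x_k-\delta u_k$ yields
\begin{align*}
-2\delta(y_k-z_s)^TF(y_k)-\delta^2\|u_k\|^2
&\le-2\delta(x_k-z_s)^T\rho_s+\delta^2\left(2u_k^T\rho_s-\|u_k\|^2\right)\\
&\le-2\delta(x_k-z_s)^T\rho_s+\delta^2\|\rho_s\|^2 .
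\end{align*}
Hence Lemma~\ref{lem:three}, applied with $z=z_s$ and with $z=z_k=y_k$, gives
\begin{align*}
\EK{\|x_{k+1}-z_s\|^2}&\le\|x_k-z_s-\delta\rho_s\|^2+\delta^2(\|d_k\|^2+\nu_k^2)\qquad(s<k),\\
\EK{\|x_{k+1}-z_k\|^2}&\le\delta^2(\|d_k\|^2+\nu_k^2).
\end{align*}
From $\|a-b\|^2\le(1+\frac\alpha2)\|a\|^2+(1+\frac2\alpha)\|b\|^2$ we get $(1-\alpha)\|a-b\|^2\le(1-\frac\alpha2)\|a\|^2+\frac2\alpha\|b\|^2$. Summing the preceding bounds with the weights $L^2\pi_{k+1,s}$, we obtain
\begin{equation}\label{eq:P}
\EK{P_{k+1}}\le\Big(1-\frac\alpha2\Big)P_k+\frac{\alpha}{72}Z_k+\frac{\alpha^2}{144}\left(\|d_k\|^2+\nu_k^2\right).
\end{equation}

We combine \eqref{eq:B}--\eqref{eq:P}, using $\frac32+\frac{15\alpha}{144}\le\frac{19}{12}$ and $3+\frac{15}{144}\le\frac{19}{6}$:
\begin{equation}\label{eq:W}
\EK{W_{k+1}}+\alpha\|d_k\|^2\le W_k-\alpha\Big(\frac{21}{4}B_k+\frac{15}{2}P_k+\frac{1}{24}Z_k\Big)
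+\frac\alpha2\|u_k\|^2+\frac{19}{12}\alpha\|d_k\|^2+\frac{19}{6}\alpha^2\nu_k^2 .
\end{equation}
Finally, with $\bar F=\sum_s\pi_{k,s}F(z_s)$, write $d_k=(h_k-\bar F)+(\bar F-F(x_k))+(F(x_k)-F(y_k))$. Jensen's inequality and the Lipschitz property give $\|d_k\|^2\le3B_k+3P_k+\frac{\alpha^2}{48}\|u_k\|^2$, so that
\[
\frac{19}{12}\|d_k\|^2\le\frac{19}{4}(B_k+P_k)+\frac1{20}\|u_k\|^2 .
\]
Substituting this into~\eqref{eq:W} proves the lemma, since $\frac12B_k+\frac{11}{4}P_k+\frac1{24}Z_k\ge\frac16W_k$.
\end{proof}

The two lemmas combine into a recursion for
\[
V_k\triangleq\|x_k-x^*\|^2+\frac{\delta_k}{12L}W_k,\qquad k\ge m .
\]

\begin{proposition}[One-step error bound]\label{prop:step}
Let Assumptions~\ref{as:game}--\ref{as:step} hold, and let $\mu_k\triangleq\EXP{\|x_k-x^*\|^2}$.
\begin{itemize}
\item[(a)] For $k<m$, we have $\mu_{k+1}\le(1-2\eta\delta_k+L^2\delta_k^2)\mu_k+\delta_k^2(\nu^2+\sigma^2\mu_k)$.
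\item[(b)] For $k\ge m$, we have a.s.
\[
\EK{V_{k+1}}\le(1-2\eta\delta_k+10\eta^2\delta_k^2)V_k+(1+38L\delta_k)\,\delta_k^2\,(\nu^2+\sigma^2V_k)-\tfrac1{20}\|x_k-y_k\|^2 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) This is the argument of~\cite{YNS}. Since $x^*=\Pi_X(x^*-\delta_kF(x^*))$ and $\Pi_X$ is nonexpansive,
\[
\|x_{k+1}-x^*\|\le\|x_k-x^*-\delta_k(F(x_k)-F(x^*)+w_k)\| .
\]
Squaring and using Assumptions~\ref{as:game} and~\ref{as:noise} gives the claim.

(b) Write $\delta=\delta_k$ and $c=(1+38L\delta)\delta^2$. Apply Lemma~\ref{lem:three} with $z=x^*$, noting that $(y_k-x^*)^TF(y_k)\ge\eta\|y_k-x^*\|^2$. Add Lemma~\ref{lem:track} multiplied by $\delta^2/\alpha_k=\delta/(12L)$. The terms in $\|d_k\|^2$ cancel, and since $\delta_{k+1}\le\delta$, we get
\[
\EK{V_{k+1}}\le\|x_k-x^*\|^2-t\|y_k-x^*\|^2-\frac9{20}\|x_k-y_k\|^2+(1-2L\delta)\frac{\delta}{12L}W_k+c\nu^2,
\]
where $t=2\eta\delta-c\sigma^2$. Assumption~\ref{as:step} gives $0\le t\le2\eta\delta$. Minimizing over $y_k$ without constraints shows that
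\[
t\|y_k-x^*\|^2+\frac25\|x_k-y_k\|^2\ge\frac{t}{1+5t/2}\|x_k-x^*\|^2\ge(t-10\eta^2\delta^2)\|x_k-x^*\|^2 .
\]
Also $1-2L\delta\le1-t$. Therefore $\EK{V_{k+1}}\le(1-t+10\eta^2\delta^2)V_k+c\nu^2-\frac1{20}\|x_k-y_k\|^2$, which is (b).
\end{proof}

\section{A distributed adaptive steplength SA scheme}\label{sec:adaptive}

Following~\cite{YNS12,YNS}, we choose each steplength by minimizing a bound on the next error. For $\Lambda\ge1$ and a current error $e>0$, consider the quadratic
\begin{equation}\label{eq:quad}
\delta\ \mapsto\ (1-2\eta\delta+\Lambda\eta^2\delta^2)e+\delta^2(\nu^2+\sigma^2e).
\end{equation}
Its minimizer is $\theta_\Lambda(e)/\eta$ and its minimum is $\Phi_\Lambda(e)$, where
\[
\theta_\Lambda(e)\triangleq\frac{\eta^2e}{\nu^2+(\sigma^2+\Lambda\eta^2)e}\in\Big(0,\frac1\Lambda\Big),\qquad
\Phi_\Lambda(e)\triangleq(1-\theta_\Lambda(e))\,e .
\]
Our upper and lower bounds will both be orbits of such maps. To count their steps, define for $c\ge0$
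\[
\Psi_c(e)\triangleq\frac{\nu^2}{\eta^2e}-\Big(\frac{\sigma^2}{\eta^2}+c\Big)\ln e,\qquad
S(\epsilon)\triangleq\frac{\nu^2}{\eta^2}\Big(\frac1\epsilon-\frac1{D^2}\Big)+\frac{\sigma^2}{\eta^2}\ln\frac{D^2}{\epsilon}.
\]
This extends the definition of $S$ in Section~\ref{sec:intro} to $\sigma>0$. The function $\Psi_c$ is convex and strictly decreasing, and
\begin{equation}\label{eq:PsiS}
\Psi_c(\epsilon)-\Psi_c(D^2)=S(\epsilon)+c\ln(D^2/\epsilon).
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $\Lambda\ge1$ and $e>0$.
\begin{itemize}
\item[(a)] For $t\in(0,1)$, we have $\Psi_\Lambda((1-t)e)-\Psi_\Lambda(e)\le\dfrac{t}{(1-t)\,\theta_\Lambda(e)}$.
\item[(b)] $\Psi_{\Lambda-1}(\Phi_\Lambda(e))-\Psi_{\Lambda-1}(e)\ \le\ 1\ \le\ \Psi_\Lambda(\Phi_\Lambda(e))-\Psi_\Lambda(e)$.
\item[(c)] As $k\to\infty$, $\ \Phi_\Lambda^k(e)=\dfrac{\nu^2}{\eta^2k}\Big(1+\big(\tfrac{\sigma^2}{\eta^2}+\Lambda-1+o(1)\big)\dfrac{\ln k}{k}\Big)$.
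\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta=\theta_\Lambda(e)$, so that $1/\theta=\nu^2/(\eta^2e)+\sigma^2/\eta^2+\Lambda$. Since $t\le\ln\frac1{1-t}\le\frac t{1-t}$, for every $c\ge0$ we have
\[
t\Big(\frac1\theta+c-\Lambda\Big)\le\Psi_c((1-t)e)-\Psi_c(e)\le\frac{t}{1-t}\Big(\frac1\theta+c-\Lambda\Big).
\]
Taking $c=\Lambda$ gives (a). Taking $t=\theta$, with $c=\Lambda-1$ and with $c=\Lambda$, gives (b).

For (c), let $n_k=\nu^2/(\eta^2\Phi_\Lambda^k(e))$ and $b=\sigma^2/\eta^2+\Lambda-1$. Then $n_{k+1}=n_k+1-b/(n_k+b)$. The increments are positive and nondecreasing, so $n_k\to\infty$ and hence $n_k/k\to1$. Summing the increments now gives $n_k=k-(b+o(1))\ln k$.
\end{proof}

\textbf{Remark (the overhead of plain SA):} Proposition~\ref{prop:step}(a), whose proof is valid for any positive steplength, is~\eqref{eq:quad} with $\Lambda=\kappa^2$. By Lemma~\ref{lem:scalar}(b), plain SA with the minimizing steplengths reaches the error $\epsilon$ within $\lceil S(\epsilon)+\kappa^2\ln(D^2/\epsilon)\rceil$ iterations. No common deterministic steplength sequence does much better. Indeed, take $X=\Real^2$, $\|x_0\|=D$ and $F(x)=(\eta x_1+\omega x_2,\ \eta x_2-\omega x_1)$ with $\omega^2=L^2-\eta^2$, and let the variance bound hold with equality. Then Proposition~\ref{prop:step}(a) is an equality, so $\mu_{k+1}\ge\Phi_{\kappa^2}(\mu_k)$. By Lemma~\ref{lem:scalar}(b), at least $S(\epsilon)+(\kappa^2-1)\ln(D^2/\epsilon)$ iterations are needed.

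We now show that the predictor reduces $\Lambda$ from $\kappa^2$ to $48\kappa$. Let $e_0$ be the positive solution of
\begin{equation}\label{eq:e0}
e_0\,\big(1-12\kappa\,\theta_{48\kappa}(e_0)\big)=D^2 .
\end{equation}
After clearing the denominator, this is a quadratic equation with exactly one positive root, and $D^2\le e_0\le\frac43D^2$. Define
\begin{equation}\label{eq:rule}
e_k=\Phi_{48\kappa}^k(e_0),\qquad \delta_k=\frac{\theta_{48\kappa}(e_k)}{\eta},\qquad
m=\Big\lceil\frac1{4L\delta_0}\Big\rceil,\qquad
\alpha_k=\begin{cases}1/(k+1),&k<m,\\ 12L\delta_k,&k\ge m.\end{cases}
\end{equation}
Eliminating $e_k$ shows that each steplength is determined by the preceding one:
\[
\delta_{k+1}=\delta_k\,\frac{1-\eta\delta_k}{1-(\sigma^2+48\eta L)\delta_k^2}\qquad\hbox{for all }k\ge0 .
\]

\begin{proposition}[Identical steplengths]\label{prop:common}
Let Assumptions~\ref{as:game} and~\ref{as:noise} hold. Consider scheme~\eqref{eq:alg} with $\gamma_{k,i}=\delta_k$ and the parameters \eqref{eq:e0}--\eqref{eq:rule}. Then:
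\begin{itemize}
\item[(a)] $\EXP{\|x_k-x^*\|^2}\le e_k$ for all $k\ge0$.
\item[(b)] For $\epsilon\in(0,D^2)$, we have $e_k\le\epsilon$ whenever $k\ge S(\epsilon)+48\kappa\ln(D^2/\epsilon)+16\kappa$.
\item[(c)] Both $x_k$ and $y_k$ converge to $x^*$ a.s.
\end{itemize}
\end{proposition}

\begin{proof}
The sequence $\{e_k\}$ decreases and $\theta_{48\kappa}$ is increasing, so $\{\delta_k\}$ decreases. By definition,
\begin{equation}\label{eq:id}
e_{k+1}=(1-\eta\delta_k)e_k,\qquad \delta_k(\nu^2+\sigma^2e_k)=\eta e_k(1-48L\delta_k).
\end{equation}
The second identity gives $48L\delta_0\le1$ and $\sigma^2\delta_0\le\eta$, so Assumption~\ref{as:step} holds.

(a) We treat in turn the first $m$ iterations, the initial value of $V_k$, and the later iterations. Let $\lambda=L\delta_0\le\frac1{48}$, so that $\frac14\le m\lambda\le\frac{13}{48}$. We first claim that
\begin{equation}\label{eq:margin}
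e_k-\mu_k\ \ge\ (12-25k\lambda)\lambda e_0\ \ge\ 5\lambda e_0\qquad\hbox{for }0\le k\le m .
\end{equation}
The second inequality follows from $k\lambda\le\frac{13}{48}$. The first holds for $k=0$ because $\mu_0\le D^2=(1-12\lambda)e_0$. Suppose it holds for some $k<m$; in particular, $\mu_k\le e_k\le e_0$. By~\eqref{eq:id}, $e_{k+1}\ge(1-2\eta\delta_k)e_k+\delta_k^2(\nu^2+\sigma^2e_k)$. Subtracting Proposition~\ref{prop:step}(a), we get
\[
e_{k+1}-\mu_{k+1}\ge(1-2\lambda)(e_k-\mu_k)-\lambda^2e_0\ge(12-25k\lambda)\lambda e_0-24\lambda^2e_0-\lambda^2e_0 .
\]
This proves~\eqref{eq:margin}, and with it (a) for $k\le m$.

Next, $h_m$ is the average of $g_0,\ldots,g_{m-1}$, and $B_m=\|h_m-F(x^*)\|^2$. The Lipschitz property and the orthogonality of the errors $w_k$ give
\[
\EXP{B_m}\le2L^2e_0+\frac{2(\nu^2+\sigma^2e_0)}{m}\le2L^2e_0+\frac{2\eta Le_0}{m\lambda}\le10L^2e_0,
\]
where the middle step uses~\eqref{eq:id}. Since $P_m=L^2\|x_m-x^*\|^2$ and $Z_m=0$, relation~\eqref{eq:margin} yields
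\[
\EXP{V_m}=\Big(1+\frac54L\delta_m\Big)\mu_m+\frac{\delta_m}{4L}\EXP{B_m}\le\mu_m+\frac{15}{4}\lambda e_0\le e_m .
\]

Finally, suppose that $\EXP{V_k}\le e_k$ for some $k\ge m$. By Proposition~\ref{prop:step}(b) and~\eqref{eq:id},
\begin{align*}
\EXP{V_{k+1}}&\le\big(1-2\eta\delta_k+10\eta^2\delta_k^2+\eta\delta_k(1+38L\delta_k)(1-48L\delta_k)\big)e_k\\
&\le\big(1-\eta\delta_k-10\eta(L-\eta)\delta_k^2\big)e_k\ \le\ e_{k+1}.
\end{align*}
Thus $\mu_k\le\EXP{V_k}\le e_k$ for all $k\ge m$.

(b) Let $\Psi=\Psi_{48\kappa}$. Lemma~\ref{lem:scalar}(a), with $e=e_0$ and $t=12\kappa\,\theta_{48\kappa}(e_0)\le\frac14$, gives $\Psi(D^2)-\Psi(e_0)\le16\kappa$. By Lemma~\ref{lem:scalar}(b), it follows that $\Psi(e_k)\ge\Psi(D^2)+k-16\kappa$. For the stated values of $k$, the right-hand side is at least $\Psi(\epsilon)$ by~\eqref{eq:PsiS}.

(c) We use the Robbins--Siegmund theorem~\cite{RSi} in the following form. Let $V_k$ and $\zeta_k$ be nonnegative and adapted, let $c_k\ge0$ be summable constants, and suppose that $\EK{V_{k+1}}\le(1+c_k)V_k+c_k-\zeta_k$. Then, a.s., $V_k$ converges and $\sum_k\zeta_k<\infty$.

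Lemma~\ref{lem:scalar}(c) gives $\delta_k\le\eta e_k/\nu^2=O(1/k)$. By Proposition~\ref{prop:step}(b), the theorem applies with $c_k=O(\delta_k^2)$ and $\zeta_k=\frac1{20}\|x_k-y_k\|^2$. Since $\EXP{V_k}\le e_k\to0$, Fatou's lemma shows that the limit of $V_k$ is zero. Hence $x_k\to x^*$ and $x_k-y_k\to0$ a.s.
\end{proof}

We can now state the rules for players who choose their own steplengths.

\begin{proposition}[Distributed adaptive steplength rules]\label{prop:main}
Let Assumptions~\ref{as:game} and~\ref{as:noise} hold, and fix any $R\ge1$. Compute $e_k$, $\delta_k$, $m$ and $\alpha_k$ from \eqref{eq:e0}--\eqref{eq:rule} with $(L,\kappa,\nu^2,\sigma)$ replaced by $(RL,R\kappa,R\nu^2,R\sigma)$. Let each player pick an arbitrary $r_i\in[1,R]$ and run~\eqref{eq:alg} with $\gamma_{k,i}=r_i\delta_k$. Then:
\begin{itemize}
\item[(a)] Both $x_k$ and $y_k$ converge a.s.\ to the equilibrium $x^*$.
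\item[(b)] $\EXP{\|x_k-x^*\|^2}\le Re_k$ for all $k\ge0$, and $kRe_k\to R^2\nu^2/\eta^2$.
\item[(c)] If $R=1$ and $\epsilon\in(0,D^2)$, then $\EXP{\|x_k-x^*\|^2}\le\epsilon$ for all $k\ge S(\epsilon)+48\kappa\ln(D^2/\epsilon)+16\kappa$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $Q$ be the block-diagonal matrix with blocks $\sqrt{r_i}\,I$. Define $\tilde X=Q^{-1}X$ and $\tilde F(\tilde x)=QF(Q\tilde x)$. Since $I\preceq Q\preceq\sqrt R\,I$, the map $\tilde F$ is strongly monotone with constant $\eta$ and Lipschitz with constant $RL$. The solution of VI$(\tilde X,\tilde F)$ is $Q^{-1}x^*$, and $\|Q^{-1}(x_0-x^*)\|\le\|x_0-x^*\|$. Moreover,
\[
\EK{\|Qw_k\|^2}\le R\nu^2+R^2\sigma^2\|Q^{-1}(y_k-x^*)\|^2 .
\]
Within each block, projection commutes with multiplication of both the point and the set by a positive scalar. Hence $(Q^{-1}x_k,Q^{-1}y_k,Qh_k)$ follows~\eqref{eq:alg} for VI$(\tilde X,\tilde F)$, with samples $Qg_k$ and the common steplength $\delta_k$. All claims now follow from Proposition~\ref{prop:common}, Lemma~\ref{lem:scalar}(c), and $\|x_k-x^*\|^2\le R\|Q^{-1}(x_k-x^*)\|^2$.
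\end{proof}

With $R=1+\beta$, part (b) improves~\eqref{eq:old} by the factor $4/(1-\beta\kappa)^2$, and it remains valid for $\beta\ge1/\kappa$.

\section{Optimality of the scheme}\label{sec:lower}

We now compare Proposition~\ref{prop:main}(c) with what any method can achieve. A \emph{method} is given $X$, $x_0$ and the constants $\eta,L,\nu,\sigma,D$. It chooses each $y_k\in X$, and its output after $K$ samples, as a measurable function of all earlier samples and of a random seed. In particular, it may be centralized. Let $\sE_K$ be the infimum, over methods, of the worst mean-squared error of the output. The worst case is over all games, of any dimension, and all sampling processes that satisfy Assumptions~\ref{as:game} and~\ref{as:noise}. Define $\sE_K^{\rm iid}$ in the same way with i.i.d.\ sampling only, and let $K(\epsilon)=\min\{K:\sE_K\le\epsilon\}$.

\subsection{A family of zero-sum games}

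Throughout the construction,
\[
\Lambda=\frac{\kappa+1}{2},\qquad q=\sqrt{1-1/\Lambda}\in(0,1),\qquad\hbox{so that}\quad 2\eta\Lambda q=\sqrt{L^2-\eta^2}.
\]
Fix integers $J\ge1$, $T\ge2$ and $M\ge1$, and let $a_l=Dq^{l-1}/\sqrt{\Lambda J}$ for $l\ge1$. A vector $x$ has blocks $x^{j,l}\in\Real^M$, where $j\in\{1,\ldots,J\}$ indexes a chain and $l\in\{1,\ldots,T\}$ a link of that chain. Let
\[
X=\{x:\ \|x^{j,l}\|\le a_l\hbox{ for all }j,l\},\qquad x_0=0 .
\]
Every $x\in X$ satisfies $\|x\|\le D$. Given unit vectors $v^{j,l}\in\Real^M$, put $s^{j,l}(x)=(v^{j,l})^Tx^{j,l}$, with $s^{j,0}=s^{j,T+1}=0$. Define $F(x)=\eta x+Ax-b$, where
\[
(Ax)^{j,l}=\eta\Lambda q\,\big(s^{j,l+1}(x)-s^{j,l-1}(x)\big)v^{j,l},\qquad
b^{j,1}=\eta\Lambda a_1v^{j,1},\qquad b^{j,l}=0\ \ (l>1).
\]

\begin{lemma}\label{lem:inst}
The map $F$ is the gradient map of a two-player zero-sum game that satisfies Assumption~\ref{as:game}. Its equilibrium has blocks $(x^*)^{j,l}=a_lv^{j,l}$.
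\end{lemma}

\begin{proof}
The matrix $A$ is skew-symmetric and $\|A\|\le2\eta\Lambda q$. Hence $F$ is strongly monotone with constant $\eta$, and $\|\eta x+Ax\|^2=\eta^2\|x\|^2+\|Ax\|^2\le L^2\|x\|^2$. Assign the odd links to player~1 and the even links to player~2. Since $A$ only couples links of opposite parity, $F$ is the gradient map of the game in which player~1 minimizes and player~2 maximizes
\[
\frac\eta2\|x_1\|^2+x_1^TA_{12}x_2-b_1^Tx_1-\frac\eta2\|x_2\|^2 .
\]
At the stated point, block $(j,l)$ of $F$ equals $\eta a_l(1+\Lambda q^2-\Lambda)v^{j,l}=0$ for $l<T$, and $\eta a_T(1-\Lambda)v^{j,T}$ for $l=T$. Since $s^{j,T}(x)\le a_T$ on $X$ and $\Lambda>1$, relation~\eqref{eq:VI} holds.
\end{proof}

The samples will reveal the vectors $v^{j,l}$ one link at a time. A \emph{frontier} is a vector $\ell\in\{1,\ldots,T+1\}^J$. We call block $(j,l)$ \emph{hidden} at $\ell$ if $l\ge\ell^j$, and \emph{visible} otherwise. Let
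\[
H(\ell)\triangleq\Lambda\sum_{j=1}^Ja_{\ell^j}^2\in(0,D^2],\qquad\hbox{so that}\quad\sum_{(j,l)\ \rm hidden}a_l^2=H(\ell)-D^2q^{2T}.
\]
For $y\in X$, let $y^\circ$ have blocks $s^{j,l}(y)v^{j,l}$ where $(j,l)$ is hidden, and zero elsewhere. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dist}
\|y-x^*\|^2\ge\sum_{(j,l)\ \rm hidden}\big(a_l-s^{j,l}(y)\big)^2\ge H(\ell)-D^2q^{2T}-2D\|y^\circ\| .
\end{equation}
The vector $A(y-y^\circ)-b$ vanishes on the blocks with $l>\ell^j$. Let $G^0$ be its part on the visible blocks, and let $G^j$ be its part on block $(j,\ell^j)$, with $G^j=0$ if $\ell^j=T+1$. Then
\[
F(y)=\eta y+G^0+\sum_{j=1}^JG^j+Ay^\circ .
\]
Given $y$ and $\ell$, the vector $G^0$ depends only on the visible vectors $v^{j,l}$, and $G^j$ depends only on these and on $v^{j,\ell^j}$. Furthermore, the constraints defining $X$ and the identity $qa_{l-1}=a_l$ give $\|G^j\|\le\eta\Lambda a_{\ell^j}$. Thus
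\begin{equation}\label{eq:signal}
\sum_{j=1}^J\|G^j\|^2\le\eta^2\Lambda H(\ell)\qquad\hbox{for every }y\in X .
\end{equation}
This is the purpose of the constraints: no choice of $y$ can amplify the signal at the frontier.

Fix $\bar\nu\in(0,\nu)$. Let $\bar\theta$, $\bar\Phi$ and $\bar\Psi$ denote $\theta_\Lambda$, $\Phi_\Lambda$ and $\Psi_\Lambda$ with $\nu$ replaced by $\bar\nu$, and let $p(\ell)\triangleq\Lambda\bar\theta(H(\ell))\in(0,1)$. Choose $\tau\in(0,1)$ and then $T$ so that
\begin{equation}\label{eq:tau}
\big(L^2+\sigma^2(1+2D)\big)\tau\le\nu^2-\bar\nu^2,\qquad D^2q^{2T}\le\tau .
\end{equation}
Let $\chi^0,\chi^1,\ldots,\chi^J$ be independent Bernoulli variables, where $\chi^0$ has mean $\tau$ and the others have mean $p(\ell)$. Consider the sample
\begin{equation}\label{eq:oracle}
g=\eta y+G^0+\sum_{j=1}^J\frac{\chi^j}{p(\ell)}\,G^j+\frac{\chi^0}{\tau}\,Ay^\circ .
\end{equation}

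\begin{lemma}\label{lem:oracle}
If $y\in X$ and $\|y^\circ\|\le\tau$, then $\EXP{g}=F(y)$ and $\EXP{\|g-F(y)\|^2}\le\nu^2+\sigma^2\|y-x^*\|^2$.
\end{lemma}

\begin{proof}
The mean is immediate. Write $H=H(\ell)$, so that $1/p(\ell)-1=(\bar\nu^2+\sigma^2H)/(\eta^2\Lambda H)$. By independence and~\eqref{eq:signal}, the variance is at most
\[
\Big(\frac1{p(\ell)}-1\Big)\eta^2\Lambda H+\frac{\|Ay^\circ\|^2}{\tau}\le\bar\nu^2+\sigma^2H+L^2\tau .
\]
By~\eqref{eq:dist}, we have $H\le\|y-x^*\|^2+(1+2D)\tau$. The claim follows from~\eqref{eq:tau}.
\end{proof}

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Let $K\ge0$ and $\epsilon\in(0,D^2)$.
\begin{itemize}
\item[(a)] We have $\sE_K\ge\Phi_{(\kappa+1)/2}^K(D^2)$. In particular, $\sE_K\le\epsilon$ implies $K\ge S(\epsilon)+\frac{\kappa-1}{2}\ln(D^2/\epsilon)$.
\item[(b)] If $\sE_K^{\rm iid}\le\epsilon$, then $K\ge\frac{\kappa-1}{\kappa+1}S(\epsilon)+\frac{\kappa-1}{2}\ln(D^2/\epsilon)$.
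\end{itemize}
\end{proposition}

\begin{proof}
Fix a method and take $T>K$. Projecting the output onto $X$ cannot increase its error, so we assume that it lies in $X$ and denote it by $y_K$. Draw the vectors $v^{j,l}$ independently and uniformly from the $M$ coordinate vectors of $\Real^M$. The data given to the method do not depend on this draw.

(a) \emph{The sampling process.} Let $\ell_0=(1,\ldots,1)$. For $k<K$, given the past, draw $\chi_k=(\chi_k^0,\ldots,\chi_k^J)$ as above with $\ell=\ell_k$, and set $\ell_{k+1}^j=\ell_k^j+\chi_k^j$ for $j\ge1$. This process is independent of the vectors $v^{j,l}$ and of the seed. Let $y_k^\circ$ be computed at the frontier $\ell_k$. The sample $g_k$ is given by~\eqref{eq:oracle} if $\|y_k^\circ\|\le\tau$, and is $F(y_k)$ otherwise. For each fixed draw of the $v^{j,l}$, Lemma~\ref{lem:oracle} shows that Assumption~\ref{as:noise} holds, with $\sF_k$ generated by the seed and $\chi_0,\ldots,\chi_{k-1}$.

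\emph{The hidden blocks are not found.} Consider an auxiliary run with the same seed and the same $\chi_k$, in which the method always receives~\eqref{eq:oracle} without its last term. The $k$th sample of this run involves $v^{j,\ell_k^j}$ only if $\chi_k^j=1$. By induction, its point $y_k$ is a function of the seed, of $\chi_0,\ldots,\chi_{k-1}$, and of the vectors visible at $\ell_k$. Given these, the hidden vectors are still uniform. Hence, in the auxiliary run,
\[
\EXP{\|y_k^\circ\|^2}\le D^2/M\qquad\hbox{for }0\le k\le K .
\]
Let $\mathcal G$ be the event that $\chi_k^0=0$ for all $k<K$ and that the auxiliary run satisfies $\|y_k^\circ\|\le\tau/T$ for all $k\le K$. By Markov's inequality, $\mathcal G$ fails with probability at most $(K+1)\tau$ once $M$ is large enough. On $\mathcal G$, the two runs coincide, by induction on $k$. Write $H_k=H(\ell_k)$. From~\eqref{eq:dist} and $H_K\le D^2$, the actual run satisfies
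\begin{equation}\label{eq:bayes}
\EXP{\|y_K-x^*\|^2}\ge\EXP{H_K}-\big(1+2D+(K+1)D^2\big)\tau .
\end{equation}
The left-hand side is an average over admissible instances, so it is at most the worst-case error of the method. The law of $H_K$ does not depend on the method or on $\tau$, $T$ and $M$. Letting $\tau\to0$ gives $\sE_K\ge\EXP{H_K}$.

\emph{The decay of $H_k$.} Since $\Lambda(1-q^2)=1$, we have
\[
H_{k+1}=H_k-\sum_{j=1}^J\chi_k^j\,a_{\ell_k^j}^2 .
\]
Given $\ell_k$, this has mean $H_k-p(\ell_k)H_k/\Lambda=\bar\Phi(H_k)$ and variance at most $Ja_1^4\le D^4/J$. Also, $H_0=D^2$ and $\bar\Phi$ is continuous. By induction on $k$, it follows that $H_K\to\bar\Phi^K(D^2)$ in probability as $J\to\infty$. The convergence also holds in mean, since $H_K$ is bounded. Letting $\bar\nu\uparrow\nu$, we obtain $\sE_K\ge\Phi_\Lambda^K(D^2)$.

If $\sE_K\le\epsilon$, then Lemma~\ref{lem:scalar}(b) and~\eqref{eq:PsiS} give
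\[
K\ge\Psi_{\Lambda-1}(\Phi_\Lambda^K(D^2))-\Psi_{\Lambda-1}(D^2)\ge S(\epsilon)+(\Lambda-1)\ln(D^2/\epsilon).
\]

(b) Take $J=1$ and drop the index $j$. The sample now reads a frontier from the played point:
\[
\ell(y)\triangleq1+\max\{l:\ |s^l(y)|>\tau/T\},\qquad\hbox{where }\max\emptyset=0 .
\]
Let $\xi=(U,\chi^0)$, with $U$ uniform on $[0,1]$ and independent of $\chi^0$. Define $\hat F(y,\xi)$ by~\eqref{eq:oracle} at the frontier $\ell(y)$, with $\chi^1=\mathbf 1\{U\le p(\ell(y))\}$. At this frontier we always have $\|y^\circ\|\le\tau$. By Lemma~\ref{lem:oracle}, i.i.d.\ copies $\xi_k=(U_k,\chi_k^0)$ therefore give samples that satisfy Assumption~\ref{as:noise}.

For the analysis, let $\ell_0=1$ and $\ell_{k+1}=\ell_k+\mathbf 1\{U_k\le p(\ell_k)\}$. In the auxiliary run, we omit the last term of~\eqref{eq:oracle} and restrict the maximum defining $\ell(y_k)$ to $l<\ell_k$. The frontier used is then at most $\ell_k$. The $k$th sample involves a vector hidden at $\ell_k$ only if that frontier equals $\ell_k$ and $U_k\le p(\ell_k)$, in which case this vector is $v^{\ell_k}$ and is visible at $\ell_{k+1}$. So again $y_k$ depends only on the seed, the earlier $\xi$'s, and the vectors visible at $\ell_k$. Define $\mathcal G$ as in (a), with $y_k^\circ$ computed at $\ell_k$. On $\mathcal G$, the restriction does not change $\ell(y_k)$, and the two runs coincide. Thus~\eqref{eq:bayes} holds, and letting $\tau\to0$ gives $\EXP{H_K}\le\sE_K^{\rm iid}\le\epsilon$.

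Given the past, $H_{k+1}=(1-1/\Lambda)H_k$ with probability $\Lambda\bar\theta(H_k)$, and $H_{k+1}=H_k$ otherwise. By Lemma~\ref{lem:scalar}(a) with $t=1/\Lambda$, the expected increment of $\bar\Psi(H_k)$ is at most $\Lambda/(\Lambda-1)$. Since $\bar\Psi$ is convex and decreasing,
\[
\bar\Psi(\epsilon)\le\bar\Psi\big(\EXP{H_K}\big)\le\EXP{\bar\Psi(H_K)}\le\bar\Psi(D^2)+\frac{\Lambda}{\Lambda-1}K .
\]
Letting $\bar\nu\uparrow\nu$ and using~\eqref{eq:PsiS}, we get $K\ge\frac{\Lambda-1}{\Lambda}\big(S(\epsilon)+\Lambda\ln(D^2/\epsilon)\big)$, which is (b).
\end{proof}

Combining the upper and lower bounds gives the result announced in~\eqref{eq:main}.

\begin{corollary}[Optimal overhead]\label{cor:main}
Let $L>\eta>0$, $\nu>0$, $\sigma\ge0$ and $D>0$.
\begin{itemize}
\item[(a)] For every $\epsilon\in(0,D^2)$,
\[
S(\epsilon)+\frac{\kappa-1}{2}\ln\frac{D^2}{\epsilon}\ \le\ K(\epsilon)\ \le\ S(\epsilon)+48\kappa\ln\frac{D^2}{\epsilon}+17\kappa .
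\]
\item[(b)] The minimax error satisfies
\[
\sE_k=\frac{\nu^2}{\eta^2k}\left(1+\Big(\frac{\sigma^2}{\eta^2}+c_k\Big)\frac{\ln k}{k}\right),\qquad
\frac{\kappa-1}{2}\le\liminf_{k\to\infty}c_k\le\limsup_{k\to\infty}c_k\le48\kappa .
\]
\end{itemize}
Both upper bounds are attained by the distributed scheme of Proposition~\ref{prop:main} with $R=1$, which does not depend on $\epsilon$ or on the horizon.
\end{corollary}

\begin{proof}
Part (a) follows from Propositions~\ref{prop:main}(c) and~\ref{prop:lower}(a), since rounding up to an integer costs at most $1\le\kappa$. For (b), Propositions~\ref{prop:common}(a) and~\ref{prop:lower}(a) give $\Phi_{(\kappa+1)/2}^k(D^2)\le\sE_k\le\Phi_{48\kappa}^k(e_0)$, and Lemma~\ref{lem:scalar}(c) applies to both sides.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

We have shown that the players of a strongly monotone stochastic Nash game can reach a prescribed mean-squared error at the exact cost of estimation plus an overhead of order $\kappa\ln(D^2/\epsilon)$, and that no method has an overhead of smaller order. Each player needs only its own samples, one additional stored vector, and a recursive steplength rule.

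Several points are not settled here. The constants $1/2$ and $48$ in the overhead do not match, and we have not tried to optimize the latter. For i.i.d.\ sampling, our lower bound loses the factor $(\kappa-1)/(\kappa+1)$ on $S(\epsilon)$. The hard games have large dimension, so smaller overheads may be possible in a fixed dimension. The exact leading coefficient is obtained for identical multipliers, while multipliers in $[1,R]$ cost a factor $R^2$ in our bound. Finally, as in~\cite{YNS}, the rules use the problem constants.

\end{document}
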